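# Realizable Taylor Expansions of Reduced Lossless Power Networks with Constant Power Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lossless power networks with fixed voltage magnitudes and constant active power loads, at an equilibrium whose line angles lie in $(-\pi/2,\pi/2)$. Eliminating the loads leaves a potential on the generator angles, and we ask which Taylor polynomials this potential can have. We assume that the Kron reduced graph is complete and allow any number of load buses. The last restriction turns out to occur at order four: the terms from order five up to any finite order can be assigned arbitrarily and exactly, without changing the lower ones. At order four, we prove a sum-of-squares lower bound on the negative of the quartic term, depending on the quadratic and cubic terms. We construct networks that match the constant in this bound within a factor of three, for any number of generators. For two and three generators, we obtain a necessary and sufficient condition.

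## I. Introduction

Structure preserving models of power networks combine differential equations for the generators with algebraic equations for the loads [2]. For analysis and design, one would like to eliminate the loads and to know what structure survives the elimination.

For linear networks, this is well understood. Kron reduction produces a Laplacian matrix, and every Laplacian matrix arises in this way [3], [4]. Similar realization theorems hold for electrical and elastic networks at a fixed frequency [5].

For nonlinear networks, less is known. Monshizadeh, De Persis, van der Schaft, and Scherpen [1] eliminate constant power loads by means of a state-dependent projected incidence matrix. Their factorization shows that the linearized generator coupling is a Laplacian at every operating point with line angles in $(-\pi/2,\pi/2)$. Later work has mainly asked whether a nonlinear network has an equivalent on a smaller graph. Sufficient conditions are given in [6], and obstructions for power-law edges in [7], [8]. The converse question, which terminal behaviors can be synthesized at all, is named in [6] as a direction for research. In power systems the terms beyond the Laplacian govern, for example, the dependence of oscillation frequencies on amplitude [9]. We are not aware of an earlier description of the values that these terms can take.

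In this paper, we determine how much further structure the reduced model of [1] has at an equilibrium. Write its potential as $U_2+U_3+U_4+\cdots$, with $U_k$ homogeneous of degree $k$. For line angles in $(-\pi/2,\pi/2)$ and a complete Kron reduced graph, we prove the following.

1. The cubic term is arbitrary, but $-U_4$ must exceed an explicit sum of squares tied to $U_2$ and $U_3$. This bound does not depend on the number or the arrangement of the loads.
2. The same condition with its constant multiplied by three is sufficient for realizability. With at most three generators, the latter condition is also necessary.
3. Any finite list $U_5,\dots,U_r$ can be combined with any realizable $U_2,U_3,U_4$.

Thus the Laplacian property can be strengthened at order four and at no higher order. All realizations are exact, and their loads only consume power.

Two ideas are borrowed. Building a response by superposing elementary networks is standard in linear synthesis, see [5]. Our order-four construction adapts the duality between resolvable forces and infinitesimal motions of frameworks [10], with Killing tensors [11] in place of rigid motions.

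Section II introduces the model. Section III proves two inequalities for the linearized network, from which Section IV derives the lower bounds. Section V contains the constructions and two examples, and Section VI concludes.

## II. Power Network

Consider a connected graph with generator buses $\mathcal V_G=\{1,\dots,n_g\}$, $n_g\ge2$, and load buses $\mathcal V_L$. Let $B=\operatorname{col}(B_G,B_L)$ be its incidence matrix and $\Gamma=\operatorname{diag}(\gamma_e)$ the matrix of positive line weights. As in [1], the model is
$$
\begin{aligned}
M\ddot\theta_G&=-A\dot\theta_G-B_G\Gamma\sin(B^T\theta)+u,\\
0&=-B_L\Gamma\sin(B^T\theta)+p^*.
\end{aligned}\tag{1}
$$
Here $M$ and $A$ are the inertia and damping matrices, and $p^*\le0$ means that no load injects power. By a *network* we mean these data together with an equilibrium $(\bar\theta,\bar u)$ satisfying the security constraint of [1]:

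**Assumption 1.** Every component of $\bar\eta=B^T\bar\theta$ lies in $(-\pi/2,\pi/2)$.

For a function $f$ on the buses and a line $e$ from $a$ to $b$, write $\delta_ef=f_a-f_b$ and $\hat f_e=(f_a+f_b)/2$. Put $z=\theta-\bar\theta$, $x=z_G$, and $\Phi(z)=\sum_e\phi_e(\delta_ez)$, where
$$
\phi_e(s)=g_e(1-\cos s)+2c_e(s-\sin s),\qquad
g_e=\gamma_e\cos\bar\eta_e,\quad c_e=-\tfrac12\gamma_e\sin\bar\eta_e. \tag{2}
$$
The load equations read $\partial\Phi/\partial z_L=0$. Since $g_e>0$, they have a unique analytic solution $z(x)$ near the origin. In terms of the *reduced potential* $U(x)=\Phi(z(x))$, the model (1) becomes
$$
M\ddot x=-A\dot x-\nabla U(x)+u-\bar u .
$$
This is the reduced model of [1] for compatible initial conditions, written in generator angles.

Let $\mathcal H_k$ be the space of forms of degree $k$ in $x$ that are invariant under $x\mapsto x+t\mathbb 1$. Then $U=\sum_{k\ge2}U_k$ with $U_k\in\mathcal H_k$. We call $U_2+\dots+U_r$ the *$r$-jet* of the network.

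**Definition 1.** A polynomial $P_2+\dots+P_r$, with $P_k\in\mathcal H_k$, is *realizable* if it is the $r$-jet of a network with $n_g$ generators and finitely many loads.

We write $P_2=\frac12\sum_{i<j}w_{ij}(x_i-x_j)^2$. For a network, the $w_{ij}$ are the weights of the Kron reduced graph.

**Assumption 2.** $w_{ij}>0$ for all $i<j$.

This holds whenever the loads induce a connected subgraph adjacent to every generator [4]. In general, $U$ is a sum of potentials satisfying Assumption 2 on subsets of the generators. The summands come from the components of the load subgraph and from the lines between generators.

Finally, $\Sigma\subset\mathcal H_4$ denotes the closed convex cone of sums of squares of elements of $\mathcal H_2$, and $\mathbf e_i$ denotes the $i$th unit vector.

## III. Linear model

In this section, the weights $g_e\ge0$ are arbitrary, provided that every load is joined to a generator by lines of positive weight. Let
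$$
L=B\operatorname{diag}(g_e)B^T,\qquad D(f,f')=f^TLf',\qquad D(f)=D(f,f).
$$
We call $f$ *harmonic* if $Lf$ vanishes at the loads. For harmonic $f$ and arbitrary $f'$,
$$
D(f,f')=\sum_{i<j}w_{ij}(f_i-f_j)(f'_i-f'_j). \tag{3}
$$

Let $h^i$ be the harmonic function equal to one at generator $i$ and zero at the other generators. By the maximum principle, $h_a=\operatorname{col}(h_a^1,\dots,h_a^{n_g})$ lies in the probability simplex $\Delta$. The numbers $\delta_eh^i$ are the entries of the projected incidence matrix $B_S$ of [1], taken with weights $g_e$.

Kron reduction also preserves certain cubic sums.

**Lemma 2.** *For harmonic $f,f',f''$, the sum $\sum_eg_e\hat f_e\,\delta_ef'\,\delta_ef''$ has the same value on the original graph and on the Kron reduced graph.*

**Proof.** As $\delta(ff')=\hat f\,\delta f'+\hat f'\,\delta f$, twice the sum equals
$$
D(ff',f'')+D(ff'',f')-D(f'f'',f).
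$$
Each term has a harmonic argument, so (3) applies. ∎

The quartic sums
$$
G_{ij,kl}=D(h^ih^j,h^kh^l),\qquad i<j,\quad k<l,
$$
are not preserved, but they can be bounded in terms of $W=\operatorname{diag}(w_{ij})$. When $n_g=3$, we label the pairs $23,13,12$ by $1,2,3$.

**Proposition 3.** *The following statements hold:*

*(i) $G\preceq W$.*

*(ii) If $n_g=3$, then $3G\preceq W+\lambda(\mathbb 1\mathbb 1^T-2I)$ for some $\lambda\ge0$.*

**Proof.** Given $f=\operatorname{col}(f_{ij})$, let $S$ be the symmetric matrix with off-diagonal entries $f_{ij}$ and zero diagonal. Put $\pi=\frac12h^TSh$, so that $f^TGf=D(\pi)$.

(i) The functions $\varphi^i=(Sh)_i$ are harmonic, and $\delta_e\pi=\sum_i\hat h^i_e\,\delta_e\varphi^i$. Since $\hat h_e\in\Delta$, Jensen's inequality and Lemma 2 give
$$
D(\pi)\le\sum_i\sum_eg_e\hat h_e^i(\delta_e\varphi^i)^2
=\sum_i\sum_{j\ne i}\tfrac12w_{ij}f_{ij}^2=f^TWf.
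$$

(ii) For a line from $a$ to $b$, put $\alpha=h_a^TSh_a$, $\beta=h_b^TSh_b$, and $\mu=h_a^TSh_b$. Expanding both sides shows that
$$
3(\delta_e\pi)^2+\Big(\mu-\frac{\alpha+\beta}2\Big)^2
=\mu^2-\alpha\beta+(\alpha h_a-\beta h_b)^TS(h_a-h_b).
$$
Summed with weights $g_e$, the last term gives $2\sum_iD(\pi h^i,\varphi^i)$. This is zero by (3), because $\pi$ vanishes at the generators.

By the Cauchy–Binet formula, $\alpha\beta-\mu^2=\omega_e^T\operatorname{adj}(S)\,\omega_e$ with $\omega_e=h_a\times h_b$. Hence
$$
3D(\pi)\le-\operatorname{tr}\big(\operatorname{adj}(S)R\big),\qquad R=\sum_eg_e\omega_e\omega_e^T .
$$
As $\operatorname{adj}(S)=ff^T-2\operatorname{diag}(f_i^2)$, it suffices to prove that $R=W-\lambda\mathbb 1\mathbb 1^T$ with $\lambda\ge0$.

We have $\mathbb 1\times\omega_e=\delta_eh$ and $\omega_e=\delta_eh\times\hat h_e$. By Lemma 2, the cross product of $\mathbb 1$ with each column of $R$ is therefore unchanged by Kron reduction. On the reduced triangle, $R=W$. So the columns of the symmetric matrix $R-W$ are multiples of $\mathbb 1$, and $R=W-\lambda\mathbb 1\mathbb 1^T$ for some real $\lambda$.

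To find the sign of $\lambda$, let $\sigma=h^1+h^2\in[0,1]$ and $t=h^1/\sigma$, with $t=0$ where $\sigma=0$. The third component of $\omega_e$ is $\sigma_a\sigma_b\,\delta_et$, and its square is at most
$$
\sigma_a\sigma_b(\delta_et)^2=(\delta_eh^1)^2-\delta_e\sigma\,\delta_e(\sigma t^2).
$$
Since $\sigma t^2$ and $h^1$ agree at the generators, (3) yields
$$
R_{33}\le D(h^1)-D(\sigma,h^1)=w_{12}.
$$
Thus $\lambda\ge0$. ∎

## IV. Nonlinear model

It is convenient to allow more general lines. A *circuit* is a multigraph with generator and load buses and analytic line potentials
$$
\phi_e(s)=\tfrac12g_es^2+\tfrac13c_es^3+d_es^4+\cdots,
$$
where the $g_e$ are as in Section III. Its reduced potential is defined as before. A network is a circuit with $d_e=-g_e/24$.

Define
$$
v_e(x)=(\delta_eh)^Tx,\qquad \rho=B\operatorname{col}(c_ev_e^2),
$$
and let $y$ solve
$$
y_G=0,\qquad (Ly)_a=-\rho_a\quad(a\in\mathcal V_L). \tag{4}
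$$
The entries of $\rho$ and $y$ belong to $\mathcal H_2$. We begin with a standard perturbation calculation.

**Lemma 4.** *For every circuit,*
$$
U_2=\tfrac12\sum_eg_ev_e^2,\qquad U_3=\tfrac13\sum_ec_ev_e^3,\qquad U_4=\sum_ed_ev_e^4-\tfrac12D(y).
$$
*For a network, moreover, $\sum_eg_ev_e^4\in\operatorname{int}\Sigma$.*

**Proof.** Write $z_a=h_a^Tx+\zeta_a$ with $\zeta_G=0$. By (3),
$$
\Phi=\sum_e\phi_e(v_e)+\rho^T\zeta+\tfrac12D(\zeta)+O\big(|x|^3|\zeta|+|x||\zeta|^2+|\zeta|^3\big).
$$
Stationarity gives $\zeta=y+O(|x|^3)$. The formulas follow because $\rho^Ty=-D(y)$.

In a network, the $v_e$ span $\mathcal H_1$ by connectedness. Choose a basis $\ell_1,\dots,\ell_{n_g-1}$ among them. Then
$$
(n_g-1)\sum_i\ell_i^4=\sum_{i<j}(\ell_i^2-\ell_j^2)^2+\sum_{i,j}(\ell_i\ell_j)^2 .
$$
The products $\ell_i\ell_j$ span $\mathcal H_2$, so $\sum_eg_ev_e^4$ has a positive definite Gram matrix. The linear map from Gram matrices onto $\mathcal H_4$ is open, which proves the last claim. ∎

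Lemma 4 shows that $-U_4\in\operatorname{int}\Sigma$ for every network. However, this is not the whole restriction, since the cubic term forces $D(y)$ to be large. For $\kappa>0$, consider the following condition:

> **$(C_\kappa)$** There exist $F_1,\dots,F_{n_g}\in\mathcal H_3$ with $\sum_iF_i=P_3$ such that
> $$-P_4-\frac\kappa2\sum_{i<j}\frac{(\partial_iF_j+\partial_jF_i)^2}{w_{ij}}\in\operatorname{int}\Sigma .$$

The form $F_i$ can be read as the share of the cubic energy assigned to generator $i$. By a Schur complement, $(C_\kappa)$ is a strict linear matrix inequality in the coefficients of the $F_i$ and a Gram matrix of $-P_4$. Its size is polynomial in $n_g$.

**Theorem 5.** *Let $P=P_2+P_3+P_4$ satisfy Assumption 2. Then the following statements hold:*

*(i) If $P$ is realizable, then $(C_1)$ holds.*

*(ii) If $(C_3)$ holds, then $P$ is realizable with $p^*\le0$.*

*(iii) If $n_g\le3$, then $P$ is realizable if and only if $(C_3)$ holds.*

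**Proof.** We prove the necessity statements here. The construction for (ii) is given in Section V.

(i) Take a realizing network and set
$$
F_i=\tfrac13\sum_ec_e\hat h_e^iv_e^3 .
$$
Then $\sum_iF_i=U_3$. Since $\partial_jv_e=\delta_eh^j$, we have for $i<j$
$$
q_{ij}:=\partial_iF_j+\partial_jF_i=\sum_ec_ev_e^2\,\delta_e(h^ih^j)=\sum_ah_a^ih_a^j\rho_a=-D(h^ih^j,y). \tag{5}
$$
The last equality uses (4) and the fact that $h^ih^j$ vanishes at the generators.

Put $s=W^{-1}q$ and $\pi=\sum_{i<j}s_{ij}h^ih^j$. By (5),
$$
D(y)-q^TW^{-1}q=D(y+\pi)+s^T(W-G)s .
$$
The right-hand side belongs to $\Sigma$ by Proposition 3(i). Together with Lemma 4, this proves $(C_1)$.

(iii) If $n_g=2$, the choice $F_1=F_2=P_3/2$ gives $\partial_1F_2+\partial_2F_1=0$, and Lemma 4 gives $(C_3)$.

Let $n_g=3$. We first determine which triples $q=(q_1,q_2,q_3)$ arise from a splitting $P_3=F_1+F_2+F_3$. As $\partial_1+\partial_2+\partial_3$ annihilates every $\mathcal H_k$, each such triple satisfies
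$$
\sum_iq_i(\mathbf e_i)=\tfrac12\sum_i\partial_i^2q_i=t,\qquad t:=-\tfrac12\partial_1\partial_2\partial_3P_3. \tag{6}
$$
The linear map $(F_i)\mapsto(\sum_iF_i,q)$ is injective. Indeed, suppose that its value is zero. Then also $q_{ii}:=2\partial_iF_i=0$, since $\sum_jq_{ij}=\partial_i\sum_jF_j$. Consequently
$$
2\partial_i\partial_jF_k=\partial_iq_{jk}+\partial_jq_{ik}-\partial_kq_{ij}=0 ,
$$
and all $F_k$ vanish. The domain of the map has dimension $12$ and its target has dimension $13$. Hence (6) is the only constraint on $q$.

By Lemma 4, it now suffices to show that $\frac12D(y)$ belongs to
$$
\mathcal S=\Big\{\tfrac32\sum_i\tilde q_i^{\,2}/w_i+\sigma\ :\ \tilde q_i\in\mathcal H_2,\ \sum_i\tilde q_i(\mathbf e_i)=t,\ \sigma\in\Sigma\Big\}.
$$
This set is convex. It is also closed, because $\tilde q$ and $\sigma$ remain bounded along any convergent sequence in $\mathcal S$.

Suppose that $\frac12D(y)\notin\mathcal S$. Then some linear functional $\Lambda$ on $\mathcal H_4$ satisfies
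$$
\tfrac12\Lambda(D(y))<\inf_{\mathcal S}\Lambda. \tag{7}
$$
Necessarily $\Lambda\ge0$ on $\Sigma$. By adding a small multiple of the mean over the unit circle of $\mathbb 1^\perp$, we may assume that $\langle b,b'\rangle=\Lambda(bb')$ is an inner product on $\mathcal H_2$. Let $k_i\in\mathcal H_2$ represent evaluation at $\mathbf e_i$, and put $Y_{ij}=\langle k_i,k_j\rangle$. We claim that
$$
\operatorname{tr}\big((\mathbb 1\mathbb 1^T-2I)Y\big)\le0. \tag{8}
$$

To see this, put $X_i=x_i-x_3$. For $b=\beta_0X_1^2+\beta_1X_1X_2+\beta_2X_2^2$, we have
$$
\Big(\sum_ib(\mathbf e_i)\Big)^2-2\sum_ib(\mathbf e_i)^2=4\beta_0\beta_2-\beta_1^2 .
$$
Let $m_j=\Lambda(X_1^{4-j}X_2^j)$ and $Z=[m_{i+j}]_{i,j=0}^2\succ0$. Summing the last identity over an orthonormal basis shows that the left-hand side of (8) is
$$
4(Z^{-1})_{02}-(Z^{-1})_{11}=-\frac{m_0m_4-4m_1m_3+3m_2^2}{\det Z}.
$$
The numerator is half the squared norm of
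$$
X_1^2\otimes X_2^2-2X_1X_2\otimes X_1X_2+X_2^2\otimes X_1^2
$$
in $\mathcal H_2\otimes\mathcal H_2$. This proves (8).

Write $(\pi^1,\pi^2,\pi^3)=(h^2h^3,h^1h^3,h^1h^2)$. By (5) and (6),
$$
t=-\sum_eg_e\Big\langle\delta_ey,\ \sum_i(\delta_e\pi^i)k_i\Big\rangle .
$$
The Cauchy–Schwarz inequality, Proposition 3(ii), and (8) give
$$
t^2\le\Lambda(D(y))\operatorname{tr}(GY)\le\tfrac13\Lambda(D(y))\operatorname{tr}(WY).
$$
The choice $\tilde q_i=tw_ik_i/\operatorname{tr}(WY)$ is admissible in $\mathcal S$. Hence
$$
\inf_{\mathcal S}\Lambda\le\frac{3t^2}{2\operatorname{tr}(WY)}\le\tfrac12\Lambda(D(y)),
$$
which contradicts (7). ∎

## V. Synthesis of the reduced model

Let $\mathcal C_r$ be the set of $r$-jets of networks with $\bar\theta_G=0$ and $p^*\le0$. Let $\mathcal K_r$ be its closure in $\mathcal H_2\oplus\dots\oplus\mathcal H_r$. Identifying the generators of two such networks adds their potentials, and scaling all weights and powers scales the potential. Thus $\mathcal C_r$ is a convex cone.

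A convex set in finite dimensions has the same interior as its closure [12, Thm. 6.3]. Therefore
$$
\operatorname{int}\mathcal K_r\subset\mathcal C_r. \tag{9}
$$
This inclusion will turn approximate constructions into exact ones.

### A. Elementary circuits

We call a line *sinusoidal* if its potential is $g(1-\cos s)+2c(s-\sin s)$, and *cubic* if its potential is $\frac12gs^2+\frac13cs^3$. In both cases $g\ge0$ and $c\in\mathbb R$ are arbitrary. A cubic line with $c=0$ is called *quadratic*.

**Lemma 6.** *The $r$-jet of every circuit of sinusoidal and cubic lines belongs to $\mathcal K_r$.*

**Proof.** We use three consequences of the implicit function theorem.

(a) The jet of a circuit depends continuously on the jets of its lines.

(b) A path of $N$ equally oriented lines with potential $\phi$ acts as one line with potential $N\phi(s/N)$.

(c) Suppose that a line incident to a load has potential $\psi/\varepsilon$, with $\psi''(0)>0$. As $\varepsilon\to0$, the jet tends to that of the circuit with this line contracted.

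For (c), use the difference $\zeta$ across the line as a coordinate and multiply its equation by $\varepsilon$. At $\varepsilon=0$ the Jacobian is block triangular and invertible. The solution is thus analytic in $(x,\varepsilon)$, and both $\zeta$ and $\psi(\zeta)/\varepsilon$ are $O(\varepsilon)$.

By (a), we may assume that the circuit is connected and that all $g_e>0$. By (b), a cubic line $(g,c)$ is the limit of a path of $N$ sinusoidal lines $(Ng,N^2c)$. It therefore suffices to treat sinusoidal lines.

Give all buses the equilibrium angle zero. Subdivide each line $(g,c)$ from $a$ to $b$ by a new load $o$ with angle $\arctan(2c/g)$. Give $ao$ the weight $\sqrt{g^2+4c^2}$ and $ob$ the weight $1/\varepsilon$, and define $p^*$ and $\bar u$ by (1). This is a network. By (2) and (c), its jet tends to the required one.

It remains to arrange $p^*\le0$. Fix such a network, lower all its angles by $N\pi/4$, and turn its generators into loads. Add new generators with angle zero, and make the following connections:

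- Join new generator $i$ to old generator $i$ by a path of $N$ lines of weight $1/\varepsilon'$.
- Join new generator $1$ to each old load by a path of $N$ lines of weight $\sqrt N$.

Interpolate the angles linearly along each path. For large $N$, all new line angles are close to $\pi/4$. The inner buses of the paths have $p_a^*=0$. Each old bus receives arbitrarily large power, so $p_a^*<0$ there for large $N$ and small $\varepsilon'$.

As $\varepsilon'\to0$, the paths of the first kind are contracted. By (b), the jets of the paths of the second kind are $O(N^{-1/2})$. Letting $N\to\infty$ completes the proof. ∎

By a *star at $h\in\Delta$ of strength $\varepsilon$*, we mean a load joined to each generator $i$ by a quadratic line with $g=\varepsilon h^i$. This load has $h_a=h$.

### B. Terms of order four

The next proposition shows that (5) is the only constraint on the sources $\rho_a$, up to an arbitrarily small change of $U_2$.

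We use the classical description of Killing tensors in flat space [11]. Let $K_h(\xi)$ be a quadratic form in $\xi\in\mathbb R^d$ that depends smoothly on $h$ in an open convex subset of $\mathbb R^d$. If $K_{h+t\xi}(\xi)$ is always independent of $t$, then $K$ is a quadratic form with constant coefficients in the quantities $\xi_i$ and $h^i\xi_j-h^j\xi_i$.

**Proposition 7.** *Consider a circuit of quadratic lines with reduced potential $P_2$. Prescribe $\rho_a\in\mathcal H_2$ at its loads, and let $y$ solve (4). Suppose that there are $F_i\in\mathcal H_3$ with*
$$
\sum_{a\in\mathcal V_L}h_a^ih_a^j\rho_a=\partial_iF_j+\partial_jF_i\qquad(i<j).
$$
*Then $P_2+\sum_iF_i-\frac12D(y)\in\mathcal K_4$.*

**Proof.** Put $P_3=\sum_iF_i$. At the generators, define $\rho_i=\partial_iP_3-\sum_{a\in\mathcal V_L}h_a^i\rho_a$. Summing over all buses, we then have
$$
\sum_ah_a^i\rho_a=\partial_iP_3,\qquad q_{ij}:=\sum_ah_a^ih_a^j\rho_a=\partial_iF_j+\partial_jF_i . \tag{10}
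$$
The second identity also holds for $i=j$, since both sides have row sums $\partial_iP_3$.

Let $\mathcal X$ consist of the given buses and one auxiliary bus for each point of the relative interior $\Delta^\circ$. Set $\rho=0$ at the auxiliary buses. We claim that there are numbers $c_{ab}=-c_{ba}$, finitely many of them nonzero, such that
$$
\sum_bc_{ab}\big((h_a-h_b)^Tx\big)^2=\rho_a\qquad(a\in\mathcal X). \tag{11}
$$

If not, linear duality gives functionals $K_a$ on $\mathcal H_2$ such that
$$
\sum_a\langle K_a,\rho_a\rangle\ne0,\qquad K_a(h_a-h_b)=K_b(h_a-h_b)\quad(a,b\in\mathcal X). \tag{12}
$$
Here we identify $K_a$ with the quadratic form $K_a(\xi)=\langle K_a,(\xi^Tx)^2\rangle$ on $\mathbb 1^\perp$.

Fix $h\in\Delta$, and choose auxiliary buses $b$ for which the forms $((h-h_b)^Tx)^2$ are a basis of $\mathcal H_2$. They remain a basis when $h$ is slightly perturbed. For $h_a$ near $h$, the equations (12) with these $b$ determine $K_a$ as a smooth function of $h_a$. Thus $K_a=K_{h_a}$ for a smooth field $K$ on $\Delta$.

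By (12), this field is a Killing tensor on $\Delta^\circ$. Since $\xi_k=\sum_i(h^i\xi_k-h^k\xi_i)$, it is a linear combination of the fields
$$
(h^i\xi_k-h^k\xi_i)(h^j\xi_l-h^l\xi_j).
$$
By continuity, this holds on all of $\Delta$. The form $\xi_k\xi_l$ represents the functional $\frac12\partial_k\partial_l$, so the pairing of the displayed field with $\rho$ is
$$
\tfrac12\big(\partial_k\partial_lq_{ij}+\partial_i\partial_jq_{kl}-\partial_k\partial_jq_{il}-\partial_i\partial_lq_{kj}\big).
$$
This vanishes on substituting $q_{ij}=\partial_iF_j+\partial_jF_i$, contrary to (12). The claim follows.

Now attach each auxiliary bus used in (11) as a star of strength $\varepsilon$. For each pair $\{a,b\}$ with $c_{ab}\neq0$, add a cubic line $(0,c_{ab})$ from $a$ to $b$. The new circuit has the prescribed sources. Its function $y$ is unchanged at the old buses and zero at the new ones. Moreover, $\partial_iU_3=\sum_ah_a^i\rho_a$. Lemma 4 and (10) therefore give
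$$
U_2=P_2+O(\varepsilon),\qquad U_3=P_3,\qquad U_4=-\tfrac12D(y).
$$
Lemma 6 completes the proof. ∎

**Proof of Theorem 5(ii).** First we show that $-\Sigma\subset\mathcal K_4$. Given $b\in\mathcal H_2$, take two stars of strength $\varepsilon$ at the same point, with sources $\pm\sqrt\varepsilon\,b$. Proposition 7 applies with $F_i=0$ and $D(y)=2b^2$. Letting $\varepsilon\to0$ gives $-b^2\in\mathcal K_4$.

Next, let $F_i$ be given and put $q_{ij}=\partial_iF_j+\partial_jF_i$. Join each pair $i<j$ by a path of $N\ge2$ quadratic lines with $g=Nw_{ij}$. At each inner bus of this path, prescribe the source
$$
\rho_{ij}=\frac{6N}{N^2-1}\,q_{ij}.
$$
The hypothesis of Proposition 7 holds because $\sum_{k=1}^{N-1}\frac kN(1-\frac kN)=\frac{N^2-1}{6N}$. At the $k$th bus of the path, $y=-\rho_{ij}\,k(N-k)/(2Nw_{ij})$. Hence
$$
D(y)=-\sum_a\rho_ay_a=\frac{3N^2}{N^2-1}\sum_{i<j}\frac{q_{ij}^2}{w_{ij}}.
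$$
Letting $N\to\infty$ and adding an element of $-\Sigma$, we find that $\mathcal K_4$ contains every jet satisfying Assumption 2 and $(C_3)$.

These jets form an open set $\mathcal O$, since a small change of $P_3$ can be absorbed into $F_1$. By (9), $\mathcal O\subset\operatorname{int}\mathcal K_4\subset\mathcal C_4$. ∎

### C. Terms of higher order

We now show that no further restriction appears after order four.

**Theorem 8.** *Let $r\ge4$, let $P_k\in\mathcal H_k$ for $2\le k\le r$, and suppose that Assumption 2 holds. Then $P_2+\dots+P_r$ is realizable if and only if $P_2+P_3+P_4$ is realizable. In that case, it is realizable with $p^*\le0$.*

**Proof.** Necessity is clear. We prove sufficiency in four steps.

*Step 1: the given 4-jet lies in $\operatorname{int}\mathcal K_4$.* In a realizing network, replace each line by the cubic line $((1-\varepsilon)g_e,c_e)$. By Lemmas 4 and 6,
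$$
(1-\varepsilon)P_2+P_3-\frac{D(y)}{2(1-\varepsilon)}\in\mathcal K_4,
$$
where $D(y)$ refers to the original network. The given jet is the sum of this element and
$$
\varepsilon P_2-\frac1{24}\sum_eg_ev_e^4+\frac{\varepsilon D(y)}{2(1-\varepsilon)}.
$$
By Lemma 4, the latter lies in $\mathcal O$ for small $\varepsilon>0$, with $F_i=0$. The sum is therefore interior to the cone $\mathcal K_4$.

*Step 2: for $r\ge5$, the $r$th coefficient of a two-terminal circuit of cubic lines can have either sign.* Join terminals with deviations $t$ and $0$ through a single load, so that
$$
\Phi=\tfrac12g_1(t-z)^2+\tfrac13c_1(t-z)^3+\tfrac12g_2z^2+\tfrac13c_2z^3 .
$$
Given $s\in(0,1)$, choose $0<\alpha<s$ and set $c_1=-\alpha/2$, $c_2=-1/(2\alpha)$. Choose $g_1,g_2>0$ with $g_1+g_2=1$ and $\alpha g_2+g_1/\alpha=s$. The load equation is quadratic in $z$, with leading coefficient $c_2-c_1\ne0$ and discriminant
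$$
(g_1+g_2)^2+4(c_1g_2+c_2g_1)t+4c_1c_2t^2=1-2st+t^2 .
$$
Substituting the root that vanishes at $t=0$ gives the reduced potential
$$
\psi(t)=(\text{a polynomial of degree at most }3)-\frac{(1-2st+t^2)^{3/2}}{12(c_2-c_1)^2}.
$$
Exchanging the terminals replaces $s$ by $-s$. Four differentiations yield
$$
\psi''''(t)=-\frac{3(1-s^2)^2}{4(c_2-c_1)^2}\,(1-2st+t^2)^{-5/2}.
$$
The coefficient of $t^{r-4}$ in the last factor is the Gegenbauer polynomial $C^{(5/2)}_{r-4}(s)$. For $r\ge5$, this nonzero polynomial is orthogonal to the constants with respect to the weight $(1-s^2)^2$ on $(-1,1)$ [13, §4.7]. It thus takes both signs on $0<|s|<1$.

*Step 3: $\mathcal H_r\subset\mathcal K_r$ for $r\ge5$.* If $U$ is the potential of a circuit of cubic lines, then so is $\lambda^{-r}U(\lambda x)$ for $\lambda>0$. As $\lambda\to\infty$, its $r$-jet tends to $U_r$. Hence $U_r\in\mathcal K_r$.

Every $\ell\in\mathcal H_1$ is a positive multiple of $(h-h')^Tx$ for some $h,h'\in\Delta^\circ$. Take stars of unit strength at $h$ and $h'$. Connect them by the circuit of Step 2, with its line potentials multiplied by $\varepsilon$.

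The resulting potential $U^\varepsilon$ is analytic in $(x,\varepsilon)$, and $U^0$ is quadratic. By stationarity,
$$
\partial_\varepsilon U^\varepsilon\big|_{\varepsilon=0}=\psi\big((h-h')^Tx\big).
$$
Thus $U_r^\varepsilon/\varepsilon$ tends to a nonzero multiple of $\ell^r$, whose sign we can choose. Since the forms $\ell^r$ span $\mathcal H_r$, the claim follows.

*Step 4: exactness.* Truncation maps $\mathcal C_r$ onto $\mathcal C_{r-1}$. Step 3 therefore gives $\mathcal K_r=\mathcal K_{r-1}\times\mathcal H_r$ for $r\ge5$, and so
$$
\mathcal K_r=\mathcal K_4\times\mathcal H_5\times\dots\times\mathcal H_r .
$$
By Step 1, $P_2+\dots+P_r\in\operatorname{int}\mathcal K_r$. The theorem now follows from (9). ∎

For a pairwise cubic term, the two bounds of Theorem 5 coincide for every $n_g$.

**Corollary 9.** *Suppose that Assumption 2 holds, $r\ge4$, and $P_3=\sum_{i<j}t_{ij}(x_i-x_j)^3$. Then $P_2+\dots+P_r$ is realizable if and only if $-P_4\in\operatorname{int}\Sigma$.*

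**Proof.** Assign half of each term $t_{ij}(x_i-x_j)^3$ to $F_i$ and half to $F_j$. Then $\partial_kF_l+\partial_lF_k=0$ for all $k\ne l$. Apply Theorems 5 and 8. ∎

Hilbert [14] proved that all nonnegative quartic forms in $d$ variables are sums of squares exactly when $d\le3$. For $n_g\le4$, the condition in Corollary 9 therefore says that $P_4$ is negative definite on $\mathbb 1^\perp$. For $n_g\ge5$, some negative definite quartic forms are produced by no network.

**Remark 10.** The constructions use line angles close to $\pm\pi/2$, and in general this is unavoidable. If all $|\bar\eta_e|\le\alpha$, then $|c_e|\le\frac12g_e\tan\alpha$. Lemma 4 and the Cauchy–Schwarz inequality then give, pointwise,
$$
U_3^2\le\tfrac43\tan^2\!\alpha\;U_2\,|U_4| .
$$
The necessary conditions in Theorem 5 apply at every loading allowed by Assumption 1.

### D. Case study

Write $\tilde x_i=x_i-\frac1{n_g}\sum_jx_j$ and $\nu=\sum_i\tilde x_i^2$.

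**Example 11 (a sharp threshold).** Three generators joined by unloaded lines of unit weight have $U=\sum_{i<j}(1-\cos(x_i-x_j))$. Thus $w_{ij}=1$ and $U_4=-\frac3{16}\nu^2$. Keep these quadratic and quartic terms, and prescribe any $P_3,P_5,\dots,P_r$. We show that the result is realizable if and only if
$$
|\partial_1\partial_2\partial_3P_3|<\sqrt2 .
$$

Put $T=\partial_1\partial_2\partial_3P_3$. In the inner product given by the mean over the unit circle of $\mathbb 1^\perp$, evaluation at $\mathbf e_i$ is represented by $k_i=4\tilde x_i^2-\frac23\nu$. These forms satisfy $\sum_ik_i^2=4\nu^2$.

Among the triples satisfying (6), the mean of $\sum_iq_i^2$ is therefore minimized by $q_i=-Tk_i/8$. For this triple,
$$
\tfrac32\sum_iq_i^2=\tfrac3{32}T^2\nu^2,
$$
which is constant on the circle. Hence $(C_3)$ holds exactly when $\frac3{32}T^2<\frac3{16}$, and Theorems 5(iii) and 8 apply. □

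**Example 12 (many generators).** We show that $(C_3)$ is not necessary when $n:=n_g\ge11$. Join a central load to each generator by a path of two quadratic lines with $g=2n$, so that $w_{ij}=1$. Prescribe the source $n\nu$ at the center and $2\nu$ at each midpoint.

The solution of (4) is $-2\nu/n$ at the center and $-3\nu/(2n)$ at the midpoints. Thus $D(y)=5\nu^2$. For $i<j$,
$$
\sum_ah_a^ih_a^j\rho_a=\frac{5\nu}{2n}=\partial_iF_j+\partial_jF_i,\qquad
F_i=-\frac5{12}\Big(n\tilde x_i^3+\sum_k\tilde x_k^3\Big).
$$
Put $P_3=\sum_iF_i$. By Proposition 7, and since $\varepsilon(P_2-\nu^2)\in\mathcal O$, the jet
$$
(1+\varepsilon)P_2+P_3-\big(\tfrac52+\varepsilon\big)\nu^2
$$
is realizable for every $\varepsilon>0$.

Now take any splitting of $P_3$, with associated forms $q_{ij}$. Let $\tau_{ij}$ be the trace of $q_{ij}$ on the orthogonal complement of $\mathbb 1$ and $\mathbf e_i-\mathbf e_j$, that is,
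$$
\tau_{ij}=\Big(\tfrac12\sum_k\partial_k^2-\tfrac14(\partial_i-\partial_j)^2\Big)q_{ij}.
$$
Using $\sum_k\partial_k=0$, we obtain $\sum_{i<j}\tau_{ij}=-\frac14\sum_k\partial_k^3P_3$. This does not depend on the splitting, and equals $\frac54(n-1)(n-2)$.

For a standard Gaussian vector $x$ and symmetric $Q$, we have $\mathbb E(x^TQx)^2=(\operatorname{tr}Q)^2+2\operatorname{tr}Q^2$. Hence $\mathbb E\nu^2=n^2-1$, and
$$
\mathbb Eq_{ij}^2\ge\min_b\big[(\tau_{ij}+b)^2+2b^2\big]+\frac{2\tau_{ij}^2}{n-2}=\frac{2(n+1)}{3(n-2)}\,\tau_{ij}^2 .
$$
If $(C_3)$ held, taking expectations and applying the Cauchy–Schwarz inequality to the $\tau_{ij}$ would give
$$
\frac52+\varepsilon\ge\frac{25(n-2)}{8n(1+\varepsilon)}.
$$
This fails for $n\ge11$ and small $\varepsilon$. □

## VI. Conclusions

We have studied the Taylor polynomials obtained by eliminating constant power loads from a lossless network, under the security constraint and with a complete Kron reduced graph. Their realizability is decided by the terms of order at most four. At order four, one matrix inequality gives a necessary condition and, with its constant tripled, a sufficient one. The description is exact for at most three generators, and for any number of generators when the cubic term is pairwise.

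An exact condition for a general cubic term and four or more generators remains open. Example 12 shows that the three-generator answer does not extend to all $n_g$. Our results concern finite jets at one equilibrium, and they bound neither the number of loads nor the size of the secure neighborhood of a realization. Realization on a prescribed operating region, or with a prescribed angle margin, is left for future work.
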